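\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OP}{\mathcal{O}_{\mathbf{P}}}
\newcommand{\oP}{o_{\mathbf{P}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

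\begin{document}

\title[The Lasso with heavy-tailed covariates and errors]{The risk of the Lasso with heavy-tailed covariates and errors, and the moment barrier for penalized least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider sparse linear regression when the errors are independent of the covariates and both may be heavy-tailed. For every design with i.i.d.\ centered entries of finite variance, and every error vector with comparable $\ell_1$ and $\ell_2$ averages, we determine up to constant factors the worst-case in-sample prediction risk of the optimally tuned Lasso, with the loss truncated at the noise level. The answer is a variational formula involving a single column of the design. It holds for large $n$, every dimension $d$ and every sparsity $s\le d/2$. For the sum of the prediction and estimation losses, no non-random convex penalty does better.

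Let $d=n^a$ and $s=n^b$ with $b<a\wedge1$. With $q>2$ moments on the covariates and $p>2$ on the errors, the Gaussian theory breaks down at
\[
a^*=\frac q2-1+b-(q-p)_+\min\Big\{\frac1p,\frac{1-b}{p-2}\Big\}.
\]
If $a<a^*$ and the covariates are isotropic, the Lasso attains the Gaussian minimax loss up to a factor arbitrarily close to one. If $a>a^*$, and the covariates and errors are i.i.d.\ symmetric power laws, every least squares estimator with a non-random penalty, convex or not, loses a power of $n$ in the sum of the two losses. This answers a question of Han and Wellner. The risk formula comes from a two-sided multiplier inequality that needs no moments beyond the second.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problems}
Suppose that we observe an $n\times d$ random matrix $X$ and the vector
\begin{equation}\label{model}
Y=X\theta_0+\xi ,
\end{equation}
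where $\theta_0$ has at most $s$ non-zero coordinates and $\xi$ is independent of $X$. The standard estimator of $\theta_0$ is the Lasso \cite{Tib},
\[
\hat\theta(\lambda)\in\argmin_{\theta\in\R^d}\Big\{\frac1{2n}\nm{Y-X\theta}^2+\lambda\nm{\theta}_1\Big\},\qquad\lambda>0 .
\]
We use two losses for an estimator $\hat\theta$:
\begin{enumerate}
\item[(a)] the prediction loss $\cL_n(\hat\theta)\equiv n^{-1}\nm{X(\hat\theta-\theta_0)}^2$;
\item[(b)] the total loss $\cL(\hat\theta)\equiv\cL_n(\hat\theta)+\nm{\hat\theta-\theta_0}^2$.
\end{enumerate}
For isotropic sub-Gaussian covariates and sub-Gaussian errors of size $\sigma$, the Lasso makes both losses of order $\sigma^2sL/n$, where $L\equiv\log(ed/s)$, as soon as $sL/n$ is small \cite{BLT}. We call this the \emph{Gaussian rate}.

Han and Wellner \cite{HW} showed that a nonparametric least squares estimator keeps its Gaussian rate when the errors have enough moments, and can lose it otherwise. In Section 4 of their paper they ask which moments of $X$ and $\xi$ the Lasso needs, and give a sufficient condition. Other sufficient conditions allow heavy-tailed errors but require sub-Weibull covariates \cite{KC}, or about $\log d$ well-behaved moments \cite{LM2,Men}. Exact Gaussian asymptotics are known under $6+\varepsilon$ moments when $d$ is proportional to $n$ \cite{HS}.

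The known lower bounds address different settings. Lecu\'e and Mendelson \cite{LM1} construct a particular i.i.d.\ design on which noiseless $\ell_1$ recovery fails. The bounds in \cite{PM,ZWJ} use specially built ill-conditioned designs, and those in \cite{Bel,CM,vdG} are worked out mainly for Gaussian errors or covariates. To our knowledge, the following two questions have remained open.

\begin{question}
Given the law of the covariates and the errors, what is the risk of the Lasso?
\end{question}

\begin{question}
Which moment conditions are necessary and sufficient for the Gaussian rate? When they fail, can a different penalty restore it?
\end{question}

We answer Question 1 in Section \ref{sec:lasso}. Condition on $\xi$, put $\sigma^2\equiv\nm{\xi}^2/n$, and let $Z\in\R^n$ be distributed as one column of $X$. Suppose that the entries of $X$ are i.i.d.\ with mean zero and variance one, that $\nm\xi_1\asymp n\sigma$, and that $s\le d/2$. Then the optimally tuned Lasso has worst-case risk, for either loss truncated at $\sigma^2$, of the same order as
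\begin{equation}\label{rho}
\rho^2\equiv\frac1n\min_{r\in\R^n,\ \Lambda\ge0}\bigg\{\frac{s\Lambda^2}{n}+\nm{\xi-r}^2+d\,\E\frac{(|\ip rZ|-\Lambda)_+^2}{n+\nm Z^2}\bigg\}.
\end{equation}
The formula assumes no regularity of the tails and no relation between $d$ and $n$.

We answer Question 2 in Section \ref{sec:moments}. Let $d=n^a$ and $s=n^b$ with $0\le b<a\wedge1$, and let the covariates and the errors have $q>2$ and $p>2$ moments respectively. The boundary is
\begin{equation}\label{astar}
a^*\equiv\frac q2-1+b-(q-p)_+\gamma_*,\qquad\gamma_*\equiv\min\Big\{\frac1p,\frac{1-b}{p-2}\Big\},
\end{equation}
in the following sense.
\begin{enumerate}
\item[($R_+$)] If $a<a^*$ and the rows of $X$ are independent and isotropic, the Lasso attains the Gaussian rate with a constant arbitrarily close to the minimax one.
\item[($R_-$)] If $a>a^*$, and the covariates and errors are i.i.d.\ symmetric power laws, no least squares estimator with a non-random penalty attains the Gaussian rate in total loss.
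\end{enumerate}
For $p=q$ the critical number of moments is thus
\[
2+\frac{2\log(d/s)}{\log n}.
\]

To introduce the main tool, write $h\equiv\hat\theta(\lambda)-\theta_0$, $\hat r\equiv\xi-Xh$ and $\Lambda\equiv n\lambda$, and let $S$ be the support of $\theta_0$. The optimality conditions of the Lasso are
\begin{equation}\label{kkt}
\nm{X^\top\hat r}_\infty\le\Lambda,\qquad\ip{\hat r}{X\hat\theta(\lambda)}=\Lambda\nm{\hat\theta(\lambda)}_1 .
\end{equation}
They imply the basic inequality
\begin{equation}\label{basic}
\nm{Xh}^2\le\ip\xi{Xh}+\Lambda\big(\nm{h_S}_1-\nm{h_{S^c}}_1\big).
\end{equation}
The multiplier process $\ip\xi{Xh}$ is usually bounded by $\nm{X^\top\xi}_\infty\nm h_1$. Under heavy tails this can lose a power of $n$, partly because the directions in which the process is large also have large $\nm{Xh}$. We therefore keep the quadratic term inside the supremum, as in the offset complexities of \cite{LRS}. Section \ref{sec:mult} gives matching upper and lower bounds for the resulting process.

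Several ingredients are borrowed. The division of a lower bound into a noise term and a large-signal bias is due to Bellec \cite{Bel}. Allowing some coordinates of $X^\top\xi$ to exceed $\Lambda$ goes back to \cite{SZ,BLT}. Our restricted eigenvalue bounds use the small-ball method \cite{KM}, and the fact that one large entry makes a column resemble a coordinate vector underlies \cite{LM1}. The proofs are in Sections \ref{sec:proofs}--\ref{sec:remaining}.

\subsection{Notation}
We write $\nm\cdot$ for the Euclidean norm, and $\nm\cdot_{\rm op}$, $\nm\cdot_F$ for the operator and Frobenius norms. The rows of $X$ are $X_i$ and its columns are $X_{\cdot j}$. The set of $s$-sparse vectors is $B_0(s)$, where $1\le s\le d$. Soft thresholding $\st_\Lambda(x)\equiv\sgn(x)(|x|-\Lambda)_+$ acts coordinatewise, and $\sgn(0)\equiv1$. The vector $\epsilon$ consists of Rademacher variables independent of everything else. Estimators are measurable selections of global minimizers.

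Throughout, $\mu$ is a law with mean zero and variance one, and $Z=(Z_1,\dots,Z_n)$ has i.i.d.\ coordinates with law $\mu$. In Sections \ref{sec:mult} and \ref{sec:lasso} we condition on the errors, so $\xi\ne0$ is a fixed vector and $\sigma^2=\nm\xi^2/n$. In particular, the errors may be dependent and need not be centered. Constants $c,C,n_0$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters of the statement at hand, such as $\kappa$, $q$ and $M$.

\section{The multiplier inequality}\label{sec:mult}

For $\Lambda\ge0$ define the offset multiplier process
\[
V(\Lambda)\equiv\sup_{h\in\R^d}\big\{2\ip\xi{Xh}-\nm{Xh}^2-n\nm h^2-2\Lambda\nm h_1\big\}
\]
and its deterministic counterpart
\[
N(\Lambda)\equiv\min_{r\in\R^n}\big\{\nm{\xi-r}^2+d\,\psi(r,\Lambda)\big\},\qquad
\psi(r,\Lambda)\equiv\E\frac{(|\ip rZ|-\Lambda)_+^2}{n+\nm Z^2}.
\]
Both are non-increasing and take values in $[0,n\sigma^2]$. The function $N$ is continuous and tends to zero at infinity. Moreover $n\rho^2=\min_\Lambda\{s\Lambda^2/n+N(\Lambda)\}$, so $\rho\le\sigma$.

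\subsection{Upper bound}
The upper bound allows dependence within each row.

\begin{assumption}\label{A}
The rows of $X$ are independent, each entry has law $\mu$, and for some $\kappa\in(0,1]$ and all $i$ and $h$,
\[
\E|\ip{X_i}h|\ge\kappa\nm h,\qquad\E\ip{X_i}h^2\le\kappa^{-2}\nm h^2 .
\]
\end{assumption}

A design with i.i.d.\ entries satisfies Assumption \ref{A} with $\kappa=\E|Z_1|/3$; see Section \ref{sec:prelim}.

\begin{theorem}\label{thm:multup}
Under Assumption \ref{A}, $\E V(C\Lambda)\le CN(\Lambda)$ for all $\Lambda\ge0$.
\end{theorem}

\subsection{Lower bound}

\begin{theorem}\label{thm:multlow}
Let the entries of $X$ be i.i.d.\ with law $\mu$. Then $\E V(\Lambda)\ge N(\Lambda)$ for all $\Lambda\ge0$, and
\[
\E\inf_{\Lambda\ge0}\big\{s\Lambda^2/n+V(\Lambda)\big\}\ge n\rho^2/2 .
\]
\end{theorem}

\begin{remark}
One may think of $r$ as the residual vector. The term $\nm{\xi-r}^2$ is the noise that many columns absorb together, and $d\psi$ is the noise fitted by columns acting one at a time. The term $\nm Z^2$ in the denominator reflects that a single entry, however large, fits only one observation.
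\end{remark}

\subsection{Comparison with the multiplier inequality in \cite{HW}}
Applied to the Lasso, the inequality of \cite{HW} bounds $\nm{X^\top\xi}_\infty$. This is the smallest $\Lambda$ at which $V(\Lambda)=0$. The Lasso only needs $V(\Lambda)\lesssim s\Lambda^2/n$, which can hold at a polynomially smaller $\Lambda$. This is why sparsity appears in \eqref{astar}.

\section{Sparse linear regression: the risk of the Lasso}\label{sec:lasso}

\begin{assumption}\label{B}
$\nm\xi_1\ge\kappa n\sigma$.
\end{assumption}

For i.i.d.\ errors with a finite non-zero second moment, Assumption \ref{B} holds with probability tending to one for some $\kappa>0$.

\subsection{Upper bound for the risk of the Lasso}

\begin{theorem}\label{thm:up}
Suppose that Assumptions \ref{A} and \ref{B} hold and $n\ge n_0$. Then for every $\lambda>0$,
\[
\sup_{\theta_0\in B_0(s)}\E\big[\sigma^2\wedge\cL(\hat\theta(C\lambda))\big]\le C\big(s\lambda^2+N(n\lambda)/n\big).
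\]
\end{theorem}

No compatibility condition is assumed. The proof shows that one holds whenever the right side is small compared with $\sigma^2$.

\subsection{Lower bound for the risk of the Lasso}

\begin{theorem}\label{thm:low}
In the setting of Theorem \ref{thm:up}, suppose further that the entries of $X$ are independent and $s\le d/2$. Then there is $\theta_0\in B_0(s)$ such that, for every $\lambda>0$,
\[
\E\big[\sigma^2\wedge\cL_n(\hat\theta(\lambda))\big]\ge c\min\big\{\sigma^2,\ s\lambda^2+N(n\lambda)/n\big\},
\]
and also
\[
\E\inf_{\lambda>0}\big[\sigma^2\wedge\cL_n(\hat\theta(\lambda))\big]\ge c\rho^2 .
\]
\end{theorem}

Thus the optimally tuned Lasso has truncated risk of order $\rho^2$, and no data-driven or oracle tuning does better. Among the designs in Assumption \ref{A} with a given marginal law, the i.i.d.\ design is least favorable up to constants.

\begin{proposition}\label{prop:floor}
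In the setting of Theorem \ref{thm:up}, $\rho^2\ge c\sigma^2\min\{1,sL/n\}$.
\end{proposition}

Since $N$ is monotone, $\rho^2=O(\sigma^2sL/n)$ along a sequence of problems if and only if
\[
N\big(D\sigma\sqrt{nL}\big)=O(\sigma^2sL)\quad\text{for some constant }D .
\]
In the setting of Theorem \ref{thm:low}, this is therefore the necessary and sufficient condition for the Gaussian rate. For power laws the formula becomes explicit.

\begin{corollary}\label{cor:power}
In the setting of Theorem \ref{thm:up}, suppose that for some $q>2$,
\begin{equation}\label{power}
M^{-1}x^{-q}\le\Prob(|Z_1|>x)\le Mx^{-q}\qquad(x\ge1).
\end{equation}
Then
\[
\rho^2\asymp\sigma^2\wedge\inf_{y\ge\sigma\sqrt L}\frac1n\bigg\{sy^2+\sum_{i=1}^n\min\Big[\xi_i^2,\ d\Big(\frac{|\xi_i|}{y\sqrt n}\Big)^q(\xi_i^2\wedge y^2)\Big]\bigg\}.
\]
\end{corollary}

\begin{example}
Suppose also that $\sum_i|\xi_i|^{q+2}\le Mn\sigma^{q+2}$, as for typical Gaussian errors. The sum in Corollary \ref{cor:power} is then of order $n\sigma^2\min\{1,d(\sigma/(y\sqrt n))^q\}$. Optimizing over $y$ gives
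\[
\rho^2\asymp\sigma^2\min\bigg\{1,\ \frac{sL}n+\Big(\frac{s\,d^{2/q}}{n^2}\Big)^{q/(q+2)}\bigg\}.
\]
In contrast, with Gaussian errors best subset selection has prediction loss of order at most $\sigma^2sL/n$ on every design \cite{RWY}.
\end{example}

\begin{example}\label{ex:weibull}
Let $\mu$ be the standardized symmetric Weibull law with shape $\alpha\in(0,1]$, and let $|\xi_i|=1$ for all $i$. Then for every $d$,
\[
\rho^2\asymp\min\big\{1,\ sL/n+sL^{2/\alpha}/n^2\big\}.
\]
When $sL=o(n)$, the Gaussian rate thus holds exactly when $n\gtrsim L^{2/\alpha-1}$. The sufficient conditions in \cite{HW} for such covariates include $n\gtrsim(\log d)^{4/\alpha-1}$.
\end{example}

\subsection{An impossibility result for convex penalties}
For a non-random function $\pen:\R^d\to(-\infty,\infty]$, not identically infinite, consider
\begin{equation}\label{pls}
\hat\theta_{\pen}\in\argmin_{\theta\in\R^d}\big\{\tfrac12\nm{Y-X\theta}^2+\pen(\theta)\big\}.
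\end{equation}
We assume that a minimizer exists.

\begin{theorem}\label{thm:convex}
Suppose that Assumption \ref{A} holds and the entries of $X$ are independent. Then for every convex penalty,
\[
\sup_{\theta_0\in B_0(s)}\E\big[\sigma^2\wedge\cL(\hat\theta_{\pen})\big]\ge c\rho^2 .
\]
\end{theorem}

The penalty may be chosen with knowledge of $\mu$, $s$ and $\xi$. The theorem covers, for instance, Slope and the elastic net.

\section{Penalized least squares: the moment barrier}\label{sec:moments}

In this section the errors are random and independent of $X$. We fix $p,q>2$ and $0\le b<a\wedge1$, and let $n\to\infty$ with $d=n^{a+o(1)}$ and $s=n^{b+o(1)}$. Recall $a^*$ and $\gamma_*$ from \eqref{astar}.

\subsection{Positive results}

\begin{theorem}\label{thm:pos}
Let the rows of $X$ be independent and centered with identity covariance, and let $\E|\ip{X_i}h|^q\le M\nm h^q$ for all $i$ and $h$. Suppose that $\max_i\E|\xi_i|^p\le M$ and that $\nm\xi^2/n\to\sigma_0^2>0$ in probability. If $a<a^*$, then for every $\varepsilon>0$, with $\lambda\equiv(1+\varepsilon)\sigma_0\sqrt{2\log(d/s)/n}$,
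\[
\sup_{\theta_0\in B_0(s)}\Prob\Big(\cL_n(\hat\theta(\lambda))\vee\nm{\hat\theta(\lambda)-\theta_0}^2>(1+\varepsilon)s\lambda^2\Big)\to0 .
\]
\end{theorem}

With Gaussian covariates and errors, the minimax squared estimation error is $(2+o(1))\sigma_0^2s\log(d/s)/n$ \cite{SC}. Below the boundary, heavy tails therefore cost nothing to first order. For i.i.d.\ entries the same moments suffice for any convex model of the same Gaussian complexity.

\begin{proposition}\label{prop:sets}
In the setting of Theorem \ref{thm:pos}, let $a<a^*$ and let the entries of $X$ be i.i.d. Put $\delta_n^2\equiv s/n$. Let $\Theta\ni\theta_0$ be a convex set, possibly depending on $n$, such that
\[
\E\sup\big\{|\ip Gh|:h\in\Theta-\theta_0,\ \nm h\le\delta_n\big\}\le\sqrt n\,\delta_n^2
\]
for a standard Gaussian vector $G$. Then any least squares estimator $\hat\theta$ over $\Theta$ satisfies $\cL(\hat\theta)=\OP(\delta_n^2)$.
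\end{proposition}

\subsection{An impossibility result for arbitrary penalties}

\begin{theorem}\label{thm:neg}
Let the entries of $X$ be i.i.d.\ with a fixed symmetric law $\mu$ satisfying \eqref{power}. Let the errors be i.i.d.\ with $M^{-1}x^{-p}\le\Prob(|\xi_1|>x)\le Mx^{-p}$ for $x\ge1$. If $a>a^*$, there is $\eta>0$ such that for every sequence of non-random penalties, convex or not,
\[
\liminf_{n\to\infty}\sup_{\theta_0\in B_0(s)}\Prob\Big(\cL(\hat\theta_{\pen})\ge n^\eta\,\frac{sL}n\Big)\ge c_* ,
\]
where $c_*>0$ is an absolute constant. The same holds for the Lasso with standardized columns, whose penalty is $\lambda\sqrt n\sum_j\nm{X_{\cdot j}}|\theta_j|$, for any non-random $\lambda=\lambda_n$.
\end{theorem}

Since $a^*$ is continuous in $(p,q)$, we may increase both tail exponents slightly. For $a>a^*$ there are thus counterexamples that satisfy all the other hypotheses of Theorem \ref{thm:pos}.

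\begin{remark}
For $q\ge4$, bounding $\E\max_jX_{1j}^4$ by a multiple of $d^{4/q}$ in the result of \cite{HW} gives the sufficient condition $a<q/2-q/(p\wedge4)$, on top of a compatibility condition. At $b=0$ we have $a^*=q/2-q/(p\wedge q)$. Their condition is therefore sharp when $b=0$ and $p\le4\le q$. Denser signals need fewer moments: for $d\asymp n$ and $p=q$, the critical number is $4-2b$.
\end{remark}

\begin{remark}
The barrier comes from the squared loss. For i.i.d.\ observations, median-of-means procedures reach the Gaussian rate in estimation error under second moments and a small-ball condition \cite{Dep}. Such a procedure can be adapted to the total loss. Run it on each half of the sample and predict the other half, obtaining a vector $\tilde y$. Then minimize $n^{-1}\nm{\tilde y-X\theta}^2+\nm{\theta-\tilde\theta}^2$, where $\tilde\theta$ is one of the two estimates. This criterion is $\OP(sL/n)$ at $\theta_0$, so the triangle inequality applies.
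\end{remark}

\begin{remark}
Our lower bounds concern $\cL_n$ for the Lasso and $\cL$ for general penalties. We make no claim about lower bounds for the estimation error alone. Theorems \ref{thm:pos} and \ref{thm:neg} exclude $a=a^*$, where logarithmic factors matter. For the Lasso with power-law covariates, Corollary \ref{cor:power} covers that case.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}
We use the symmetrization, contraction and L\'evy inequalities as in \cite{LT}. The quantity $\nm{\st_\Lambda(g)}$ is the distance from $g$ to $[-\Lambda,\Lambda]^d$, so it is convex and $1$-Lipschitz in $g$. Also
\begin{equation}\label{soft}
|\ip gh|\le\nm{\st_\Lambda(g)}\nm h+\Lambda\nm h_1 .
\end{equation}
Writing $\xi=(\xi-r)+r$ and completing two squares gives
\begin{equation}\label{dual}
V(\Lambda)\le\nm{\xi-r}^2+n^{-1}\nm{\st_\Lambda(X^\top r)}^2\quad\text{for every }r\in\R^n .
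\end{equation}

Assumption \ref{A} implies $\E|Z_1|\ge\kappa$. Let $U$ be a linear combination of i.i.d.\ variables with law $\mu$, with coefficient vector $w\ne0$. By symmetrization and the inequalities of Jensen and Khintchine, $\E|U|\ge\E|Z_1|\nm w/(2\sqrt2)\ge\kappa\nm w/3$. The Paley--Zygmund inequality, and the Cauchy--Schwarz inequality applied to $\E U_-=\E|U|/2$, now give
\begin{equation}\label{pz}
\Prob(|U|>\kappa\nm w/6)\ge\kappa^2/36,\qquad\Prob(U<0)\ge\kappa^2/36 .
\end{equation}
Hence, if the entries of $X$ are independent and $u$ is a unit vector, Markov's inequality yields
\begin{equation}\label{Au}
\Prob(\mathcal A_u)\ge\kappa^2/72,\qquad\mathcal A_u\equiv\big\{\ip\xi{Xu}\le0,\ \nm{Xu}^2\le72n/\kappa^2\big\}.
\end{equation}

We need the following form of the Fuk--Nagaev inequality \cite{EL}. If $U_i$ are independent and centered with $\sum_i\E U_i^2\le v$, then for $q>2$, $\eta>0$ and $x>0$,
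\begin{equation}\label{fn}
\Prob\Big(\Big|\sum_iU_i\Big|>x\Big)\le C_{q,\eta}\Big[\exp\Big(-\frac{x^2}{(2+\eta)v}\Big)+x^{-q}\sum_i\E|U_i|^q\Big].
\end{equation}
The statement in \cite{EL} has $x$ shifted by at most $2\sqrt v$, which can be absorbed into $\eta$ and the constant.

Put $K\equiv12/\kappa$. Given $r\in\R^n$ and $\Lambda\ge0$, let $T\equiv4(K+1)\Lambda$ and
\begin{gather*}
\pi\equiv\Prob(|\ip rZ|>2\Lambda),\qquad
J\equiv\sum_ir_i^2\,\E\big[(1\wedge Z_1^2/n)\one\{|r_iZ_1|>T\}\big],\\
\chi\equiv J+\pi^2\nm r^2/n .
\end{gather*}
The term $J$ accounts for single large entries. The next three lemmas are stated under Assumption \ref{A} and proved in Section \ref{sec:remaining}.

\begin{lemma}\label{lem:chi}
$\chi\le C\psi(r,\Lambda)$.
\end{lemma}

\begin{lemma}\label{lem:delete}
There are $\delta_i\in\{0,1\}$, with $\delta_i$ a function of $X_i$, such that $r'\equiv(\delta_ir_i)_i$ satisfies:
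\begin{enumerate}[(i)]
\item $\E\nm{r-r'}^2\le d\chi$;
\item $\E\nm{\st_{4T}(\sum_i\epsilon_i\delta_iw_iX_i)}^2\le Cnd\chi$ for every fixed $w$ with $|w_i|\le|r_i|$;
\item $\E\nm{\st_{8T}(X^\top r')}^2\le Cnd\chi$.
\end{enumerate}
Moreover, $\psi(r,8T)\le C\chi$.
\end{lemma}

\begin{lemma}\label{lem:re}
There is $c_0=c_0(\kappa)\in(0,1)$ with the following property. Suppose that Assumption \ref{B} holds, $n\ge n_0$ and $N(\Lambda)\le c_0n\sigma^2$. Then, with probability at least $1-e^{-c_0n}$, we have $\nm{Xh}\ge c_0\sqrt n\nm h$ for all $h$ in the cone
\[
\mathcal C_\Lambda\equiv\Big\{h:\Lambda\sum_{j\ge2}|h_j|\le c_0n\sigma\nm h\Big\}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:multup}}
Let $r$ attain $N(\Lambda)$ and take $r'$ from Lemma \ref{lem:delete}. Apply \eqref{dual} to $r'$ at level $8T$. By Lemmas \ref{lem:chi} and \ref{lem:delete},
\[
\E V(8T)\le2\nm{\xi-r}^2+Cd\chi\le CN(\Lambda).\qquad\qed
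\]

\subsection{Proof of Theorem \ref{thm:multlow}}
We evaluate the supremum at a vector whose $j$-th coordinate depends only on the $j$-th column. Let $r$ attain $N(\Lambda)$, and put
\[
\beta(z)\equiv\frac{\st_\Lambda(\ip rz)}{n+\nm z^2},\qquad h_j\equiv\beta(X_{\cdot j}).
\]
By dominated convergence $\psi$ is continuously differentiable, with $\nabla_r\psi=2\E[\beta(Z)Z]$ and $\partial_\Lambda\psi=-2\E|\beta(Z)|$. Optimality of $r$ gives
\[
\E Xh=d\,\E[\beta(Z)Z]=\xi-r .
\]
We have $\beta(z)\ip rz=\beta(z)^2(n+\nm z^2)+\Lambda|\beta(z)|$ and $\E[\beta(Z)^2(n+\nm Z^2)]=\psi$. Therefore
\[
\E\ip\xi{Xh}=\nm{\xi-r}^2+\E\ip r{Xh}=N(\Lambda)+\Lambda\E\nm h_1 .
\]
The vectors $h_jX_{\cdot j}$ are independent, so
\[
\E\big[\nm{Xh}^2+n\nm h^2\big]\le\nm{\E Xh}^2+d\psi=N(\Lambda).
\]
The last two displays give $\E V(\Lambda)\ge2N(\Lambda)-N(\Lambda)$.

Now let $(r,\Lambda)$ attain the minimum in \eqref{rho}. The derivative in $\Lambda$ of the expression in braces is $2s\Lambda/n-2\E\nm h_1$. It vanishes if $\Lambda>0$. If $\Lambda=0$ it is non-negative, and hence vanishes too. So $\E\nm h_1=s\Lambda/n$ and $\E\ip\xi{Xh}=n\rho^2$. By independence and $s\ge1$,
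\[
\frac ns\E\nm h_1^2\le\frac{s\Lambda^2}n+n\E\nm h^2\le n\rho^2 .
\]
Evaluating $V(\Lambda')$ at $h/2$ and minimizing over $\Lambda'$ gives
\[
\inf_{\Lambda'\ge0}\Big\{\frac{s\Lambda'^2}n+V(\Lambda')\Big\}\ge\ip\xi{Xh}-\frac14\Big[\nm{Xh}^2+n\nm h^2+\frac ns\nm h_1^2\Big].
\]
The right side has expectation at least $n\rho^2/2$.\qed

\subsection{Proof of Theorem \ref{thm:up}}
Let $\Lambda=n\lambda$ and $B\equiv s\Lambda^2/n+N(\Lambda)$. We may assume $B\le c_0n\sigma^2$. Let $r$ attain $N(\Lambda)$, take $r'$ from Lemma \ref{lem:delete}, and run the Lasso with tuning parameter $16T/n=64(K+1)\lambda$. Put
\[
v\equiv\xi-r',\qquad A\equiv\nm{\st_{8T}(X^\top r')}+32\sqrt s\,T .
\]
By Lemmas \ref{lem:chi} and \ref{lem:delete}, $\E[\nm v^2+A^2/n]\le CB$. By \eqref{basic} and \eqref{soft}, the error $h$ satisfies
\begin{equation}\label{basic2}
\nm{Xh}^2+8T\nm h_1\le\nm v\nm{Xh}+A\nm h .
\end{equation}
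Work on the event of Lemma \ref{lem:re} intersected with $\{A\le c_0n\sigma/2\}$.

If $h\in\mathcal C_\Lambda$, then \eqref{basic2} gives
\[
c_0\sqrt n\nm h\le\nm{Xh}\le\nm v+A/(c_0\sqrt n).
\]
Otherwise $8T\nm h_1\ge c_0n\sigma\nm h$, and \eqref{basic2} gives
\[
\nm{Xh}^2+c_0n\sigma\nm h/2\le\nm v\nm{Xh}.
\]
Then $\nm{Xh}\le\nm v$ and $\sigma^2\wedge\nm h^2\le\sigma\nm h\le C\nm v^2/n$. In both cases $\sigma^2\wedge\cL\le C(\nm v^2+A^2/n)/n$.

The excluded event has probability at most $e^{-c_0n}+CB/(n\sigma^2)$. Proposition \ref{prop:floor} gives $B\ge n\rho^2\ge c\sigma^2$, so this event contributes at most $CB/n$ to the truncated risk.\qed

\subsection{Proof of Theorem \ref{thm:low}}
Write $D(\lambda)\equiv\nm{Xh}^2\wedge n\sigma^2$ and $\Lambda=n\lambda$.

\smallskip\noindent\textbf{(Step 1)} We first bound the noise term. Let $V'$ be defined as $V$ using only the columns $j>s$. There are at least $d/2$ of them, so Theorem \ref{thm:multlow} gives
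\begin{equation}\label{Vprime}
\E V'(\Lambda)\ge N(\Lambda)/2,\qquad\E\inf_{\Lambda\ge0}\{s\Lambda^2/n+V'(\Lambda)\}\ge n\rho^2/4 .
\end{equation}
By \eqref{kkt} and \eqref{dual} with $r=\hat r$, we have $D(\lambda)\ge V'(\Lambda)$ for every $\theta_0$.

\smallskip\noindent\textbf{(Step 2)} Next we bound the bias. Let $\Lambda_0\equiv\min\{\Lambda\ge0:N(\Lambda)\le c_0n\sigma^2\}$, and let $\mathcal E$ be the event of Lemma \ref{lem:re} at $\Lambda_0$. Put
\[
s'\equiv s\wedge\Big(\frac{c_0n\sigma}{3\Lambda_0}\Big)^2,\qquad k\equiv\lceil s'\rceil,\qquad u\equiv k^{-1/2}\one_{\{1,\dots,k\}},
\]
and take $\theta_0\equiv tu$ with $t\equiv3\sigma/c_0$. We claim that on $\mathcal A_u\cap\mathcal E$,
\begin{equation}\label{bias}
D(\lambda)\ge c\min\{n\sigma^2,s'\Lambda^2/n\}\quad\text{for all }\lambda>0 .
\end{equation}
We may assume $\nm{Xh}\le\sqrt n\sigma$. Suppose that $\nm{\hat\theta}_1<t\sqrt{s'}/2$. Then $\nm h\ge k^{-1/2}\sum_{j\le k}|h_j|\ge t/2$, and
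\[
\sum_{j\ge2}|h_j|\le\nm{\hat\theta}_1+t\sqrt{k-1}\le3\sqrt{s'}\nm h .
\]
So $h\in\mathcal C_{\Lambda_0}$ and $\nm{Xh}\ge c_0\sqrt n\,t/2>\sqrt n\sigma$, a contradiction. Hence, by \eqref{kkt} and the definition of $\mathcal A_u$,
\[
\Lambda t\sqrt{s'}/2\le\ip{\xi-Xh}{tXu+Xh}\le\big(t\nm{Xu}+\sqrt n\sigma\big)\nm{Xh}\le Ct\sqrt n\nm{Xh}.
\]
This proves \eqref{bias}.

\smallskip\noindent\textbf{(Step 3)} Steps 1 and 2 give
\[
\E D(\lambda)\ge cN(\Lambda)+c\min\{n\sigma^2,s'\Lambda^2/n\}.
\]
This is the first claim if $s'=s$. If $s'<s$, then either $\Lambda<\Lambda_0$ and $N(\Lambda)>c_0n\sigma^2$, or $\Lambda\ge\Lambda_0$ and $s'\Lambda^2/n\ge c_0^2n\sigma^2/9$. The first claim follows again.

For the second claim, let $W\equiv\inf_{\Lambda\ge0}\{s'\Lambda^2/n+V'(\Lambda)\}\le n\sigma^2$. On $\mathcal A_u\cap\mathcal E$ we have $\inf_\lambda D(\lambda)\ge cW$. If $s'<s$, then $N(\Lambda_0)=c_0n\sigma^2$ and
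\[
W\ge\min\{V'(\Lambda_0),c_0^2n\sigma^2/9\}\ge cV'(\Lambda_0).
\]
So \eqref{Vprime} gives $\E W\ge cn\rho^2$ whether or not $s'=s$. Since $W$ is independent of $\mathcal A_u$,
\[
\E\big[W\one_{\mathcal A_u\cap\mathcal E}\big]\ge cn\rho^2-n\sigma^2e^{-c_0n}.
\]
By Proposition \ref{prop:floor}, the last term is negligible for $n\ge n_0$.\qed

\subsection{Proof of Theorem \ref{thm:pos}}
All stochastic orders below are uniform in $\theta_0\in B_0(s)$.

\smallskip\noindent\textbf{(Step 1)} We split $\xi=r+v$ so that
\begin{equation}\label{split}
\nm r\le\nm\xi,\qquad\nm v^2=\oP(s),\qquad dn^{-q/2}\sum_i|r_i|^q=\oP(s).
\end{equation}
Since $a<a^*$, we have $dn^{1-q/2}=o(s)$. If $p\ge q$, we may therefore take $r=\xi$.

If $p<q$, let $r_i\equiv\xi_i\one\{|\xi_i|\le\tau\}$ with $\tau\equiv n^{\gamma_*+\eta}$. Then $\E\sum_i|r_i|^q\le Mn\tau^{q-p}$, which gives the last relation in \eqref{split} for small $\eta>0$. If $\gamma_*=1/p$, then $\Prob(v\ne0)\le Mn\tau^{-p}\to0$. Otherwise $\E\nm v^2\le Mn\tau^{2-p}=o(s)$.

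Let $\Lambda=n\lambda$ and $\Lambda'\equiv(1+\varepsilon/2)\sigma_0\sqrt{2n\log(d/s)}$. Apply \eqref{fn}, with a small parameter, to the coordinates of $X^\top r$ given $\xi$, and integrate against $2x\,\mathrm dx$ over $x\ge\Lambda'$. For some $\eta'>0$, with probability tending to one,
\[
\E\big[\nm{\st_{\Lambda'}(X^\top r)}^2\,\big|\,\xi\big]\le Cnd(s/d)^{1+\eta'}+Cd(\Lambda')^{2-q}\sum_i|r_i|^q=\oP(ns).
\]
In the same way, $\E\nm{\st_{2\sqrt{nL}}(X^\top\epsilon)}^2=O(ns)$.

\smallskip\noindent\textbf{(Step 2)} For non-random sets $H_n$ of unit vectors,
\begin{equation}\label{sharpre}
\E\sup_{h\in H_n}|\ip{X^\top\epsilon}h|=o(n)\quad\Longrightarrow\quad\inf_{h\in H_n}\frac{\nm{Xh}^2}n\ge1-\oP(1).
\end{equation}
To see this, note that $\phi(x)\equiv x^2\wedge D^2$ is $2D$-Lipschitz and $\E\phi(\ip{X_i}h)\ge1-MD^{2-q}$. By symmetrization and contraction, $n^{-1}\sum_i\phi(\ip{X_i}h)$ is within $\oP(1)$ of its mean uniformly on $H_n$. Now let $D\to\infty$.

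By \eqref{soft} and Step 1, \eqref{sharpre} applies to the unit vectors with $\nm h_1\le C\sqrt s$, for any fixed $C$, because $\sqrt{nsL}=o(n)$.

\smallskip\noindent\textbf{(Step 3)} Put $A\equiv\sqrt s\Lambda+\nm{(X^\top r)_S}+\nm{\st_{\Lambda'}(X^\top r)}$. The last two terms are $\OP(\sqrt{ns})$, so $A=(1+\oP(1))\sqrt s\Lambda$. By \eqref{basic} and \eqref{soft},
\[
\nm{Xh}^2+(\Lambda-\Lambda')\nm{h_{S^c}}_1\le\nm v\nm{Xh}+A\nm h .
\]
If $\nm h^2\le s/n$, then $\nm{Xh}^2\le\nm v^2+2A\sqrt{s/n}$, and both losses are $\oP(s\lambda^2)$.

Otherwise $\nm v^2\le A\nm h$ outside an event of vanishing probability. The display then gives $\nm h_1\le C_\varepsilon\sqrt s\nm h$, and Step 2 yields
\[
(1-\oP(1))\sqrt n\nm h\le\nm{Xh}\le\nm v+(1+\oP(1))A/\sqrt n=(1+\oP(1))\sqrt{ns}\,\lambda.\qquad\qed
\]

\subsection{Proof of Proposition \ref{prop:sets}}
Take $r,v$ as in \eqref{split}. Given $\xi$, the coordinates of $g\equiv X^\top r/\sqrt n$ are i.i.d.\ and centered. By \eqref{fn}, with probability tending to one their conditional tails are at most $Ce^{-cx^2}+C(s/d)x^{-q}$.

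Split $g_j$ according to whether $|g_j|\le\sqrt{2\log(d/s)/c}$, and center both parts. The first part is sub-Gaussian with a bounded constant. The second has variance $O(s/d)$. Let $H\equiv\{h\in\Theta-\theta_0:\nm h\le\delta_n\}$. Symmetrization and comparison with Gaussian coordinates \cite[Lemma 4.6]{LT} give
\[
\E\Big[\sup_{h\in H}|\ip gh|\,\Big|\,\xi\Big]\le C\sqrt n\delta_n^2+C\sqrt s\delta_n\le C\sqrt n\delta_n^2 .
\]
The same bound holds with $\epsilon$ in place of $r$. Since $\Theta-\theta_0$ is star-shaped and $\delta_n\to0$, \eqref{sharpre} shows that, with probability tending to one, $\nm{Xh}^2\ge n\nm h^2/2$ for all $h\in\Theta-\theta_0$ with $\nm h\ge\delta_n$. The error $h$ of the least squares estimator satisfies
\[
\nm{Xh}^2\le2\ip\xi{Xh}\le2\nm v\nm{Xh}+\OP(n\delta_n)(\delta_n\vee\nm h),
\]
and the claim follows.\qed

\section{Proofs of the impossibility results}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
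Let $h\equiv\hat\theta_{\pen}-\theta_0$ and $\hat r\equiv\xi-Xh$. Then $X^\top\hat r$ is a subgradient of $\pen$ at $\hat\theta_{\pen}$. Let $\nm g_{(s)}$ be the Euclidean norm of the $s$ largest absolute coordinates of $g$. If $\Lambda$ is the $s$-th largest of them, then $s\Lambda^2+\nm{\st_\Lambda(g)}^2\le\nm g_{(s)}^2$.

Suppose first that every subgradient $g$ of $\pen$, at every point, has $\nm g_{(s)}\le n\rho/2$. By \eqref{dual} with $r=\hat r$, and since $V\le n\sigma^2$,
\[
\inf_{\Lambda\ge0}\{s\Lambda^2/n+V(\Lambda)\}\le\big(\nm{Xh}^2\wedge n\sigma^2\big)+n\rho^2/4 .
\]
Theorem \ref{thm:multlow} then gives $\E[\sigma^2\wedge\cL_n]\ge\rho^2/4$.

Otherwise there are a point $\vartheta$, a subgradient $g$ at $\vartheta$, and a unit vector $u\in B_0(s)$ with $\ip gu>n\rho/2$. Take $\theta_0=tu$. Monotonicity of subgradients gives $\ip{X^\top\hat r-g}{tu+h-\vartheta}\ge0$. On the event $\{\cL\le\sigma^2\}$ this implies
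\[
\ip{\hat r}{Xu}\ge n\rho/2-t^{-1}\big(2\nm X_{\rm op}\nm\xi+\nm g\big)\big(\sigma+\nm\vartheta\big).
\]
Choose $t$ so large that the last term exceeds $n\rho/4$ with probability at most $\kappa^2/144$. On $\mathcal A_u$ the left side is at most $C\sqrt n\nm{Xh}$. By \eqref{Au}, with probability at least $\kappa^2/144$ either $\cL>\sigma^2\ge\rho^2$ or $\cL_n\ge c\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
We couple two regression problems so that the large entries of each design point toward the true parameter of the other. The penalty cancels when the two optimality inequalities are added.

\smallskip\noindent\textbf{(Step 1)} We first choose the scales. Since $a>a^*$, there are $\gamma\in(0,\gamma_*)$ and $\eta\in(0,\gamma)$ with
\begin{equation}\label{choice}
a>\frac q2-1+b-(q-p)\gamma+q\eta,\qquad b+(p-2)\gamma+2\eta<1 .
\end{equation}
Indeed, take $\gamma$ near $0$ if $p\ge q$ and near $\gamma_*$ if $p<q$, and then take $\eta$ small. Put
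\begin{gather*}
\tau\equiv n^\gamma,\qquad R\equiv n^{1/2+\eta-\gamma},\qquad\Lambda\equiv\tau R=n^{1/2+\eta},\\
m\equiv\lfloor n\tau^{-p}/(4M)\rfloor,\qquad\pi_0\equiv\frac s{2md},\qquad\beta\equiv\frac\Lambda{n\log n}.
\end{gather*}
Both $m$ and $R$ tend to infinity. The tail assumptions give
\[
\Prob(\tau<|\xi_1|\le2M\tau)\ge\frac{\tau^{-p}}{2M},\qquad\Prob(R<|Z_1|\le2MR)\ge\frac{R^{-q}}{2M}.
\]
With probability tending to one, at least $m$ indices satisfy $\tau<|\xi_i|\le2M\tau$. Let $I$ consist of the first $m$ of them, and put $I=\{1,\dots,m\}$ if there are fewer. The estimates in Step 3 are made on the former event.

\smallskip\noindent\textbf{(Step 2)} We now build the coupling. Let $\mu_1$ be $\mu$ conditioned on $R<|x|\le2MR$. By \eqref{choice}, $\pi_0=o(R^{-q})$. For large $n$ we can therefore write $\mu=(1-\pi_0)\mu_0+\pi_0\mu_1$, where $\mu_0$ is a symmetric law with variance at most $2$.

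Given $\xi$, draw the following variables independently. The matrix $\bar X$ has entries with law $\mu_0$ in the rows of $I$ and law $\mu$ elsewhere. For $k\in\{1,2\}$, $i\in I$ and $j\le d$, let $\omega^k_{ij}$ be Bernoulli$(\pi_0)$ and let $U^k_{ij}$ have law $\mu_1$. Define
\[
\Delta^k_{ij}\equiv\omega^k_{ij}(U^k_{ij}-\bar X_{ij}),\qquad\theta^k_j\equiv\beta\sum_{i\in I}\omega^k_{ij}\sgn(\xi_i)\sgn(U^k_{ij}),
\]
with $\Delta^k_{ij}=0$ for $i\notin I$. Let $X^k\equiv\bar X+\Delta^k$.

Given $\xi$, the matrix $X^1$ has i.i.d.\ entries with law $\mu$ and is independent of $\theta^2$. By the symmetry of $\mu_1$, the conditional law of $\theta^2$ does not depend on $\xi$. Hence $X^1$, $\xi$ and $\theta^2$ are mutually independent, and so are $X^2$, $\xi$ and $\theta^1$.

The counts $\nu_k\equiv\sum_{i,j}\omega^k_{ij}$ are independent binomial variables with mean $s/2$. Let $\mathcal G\equiv\{s/4\le\nu_k\le s\text{ for }k=1,2\}$. Chebyshev's inequality for $s\ge16$, and Poisson approximation for $s<16$, give $\liminf\Prob(\mathcal G)\ge2c_*$ for an absolute constant $c_*>0$. On $\mathcal G$ both $\theta^k$ lie in $B_0(s)$.

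\smallskip\noindent\textbf{(Step 3)} Put $\Delta\equiv\Delta^1-\Delta^2$ and $z\equiv\theta^1-\theta^2$. Second moment calculations, using the independence of $\bar X$ and $z$, give
\begin{equation}\label{sizes}
\nm{\theta^k}=\OP(\sqrt s\beta),\qquad\nm{\bar Xz}=\OP(\sqrt{ns}\,\beta),\qquad\nm{\Delta^\top\xi}=\OP(\sqrt s\Lambda).
\end{equation}
By Bernstein's inequality, with probability tending to one every row of $\omega^k$ has at most $C(s/m+\log n)$ ones and every column has at most $C\log n$. The squared operator norm of a matrix is at most the product of its largest absolute row and column sums. Also $\sum_{i,j}\omega^k_{ij}\bar X_{ij}^2=\OP(s)$. By \eqref{choice} and $\eta<\gamma$,
\begin{equation}\label{op}
\nm{\Delta^k}_{\rm op}^2=\OP\big(R^2(s/m+\log n)\log n+s\big)=\oP(n).
\end{equation}

Expand $\ip\xi{\Delta z}$ as a sum over pairs $\omega^k_{ij}\omega^l_{i'j}$. A term with $(k,i)=(l,i')$ is at least $\beta\omega^k_{ij}(\Lambda-|\xi_i\bar X_{ij}|)$. The parts involving $\bar X$ in these terms sum to $\OP(\beta s\tau)$. The absolute values of all other terms have total expectation $O(\beta\Lambda d(m\pi_0)^2)=O(\beta\Lambda s^2/d)$. Since $\tau=o(\Lambda)$ and $s=o(d)$,
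\begin{equation}\label{gain}
\ip\xi{\Delta z}\ge\beta\Lambda\big(\nu_1+\nu_2-\oP(s)\big).
\end{equation}

\smallskip\noindent\textbf{(Step 4)} Let $\theta^2+h^1$ be the estimator for design $X^1$ and truth $\theta^2$. Let $\theta^1+h^2$ be the estimator for design $X^2$ and truth $\theta^1$. Both problems use the errors $\xi$. Each estimator is a competitor in the other problem, so
\begin{align*}
\tfrac12\nm{\xi-X^1h^1}^2+\pen(\theta^2+h^1)&\le\tfrac12\nm{\xi-X^1(h^2+z)}^2+\pen(\theta^1+h^2),\\
\tfrac12\nm{\xi-X^2h^2}^2+\pen(\theta^1+h^2)&\le\tfrac12\nm{\xi-X^2(h^1-z)}^2+\pen(\theta^2+h^1).
\end{align*}
The penalties are finite. Adding the two inequalities and expanding gives
\begin{equation}\label{swap}
\ip\xi{\Delta z}\le\ip{\Delta^\top\xi}{h^1-h^2}+\tfrac12\nm{X^1(h^2+z)}^2+\tfrac12\nm{X^2(h^1-z)}^2 .
\end{equation}
Suppose that both total losses are at most $\varrho^2\equiv s\beta^2/\log^2n$. By \eqref{sizes} and \eqref{op},
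\[
\nm{X^1(h^2+z)}\le\nm{X^2h^2}+\nm\Delta_{\rm op}\nm{h^2}+\nm{\bar Xz}+\nm{\Delta^1}_{\rm op}\nm z=\OP(\sqrt{ns}\,\beta),
\]
and likewise for $X^2(h^1-z)$. The right side of \eqref{swap} is then $\OP(s\beta\Lambda/\log n)$. On $\mathcal G$ this contradicts \eqref{gain}, outside an event of vanishing probability. By the independence established in Step 2,
\[
2\sup_{\theta_0\in B_0(s)}\Prob\big(\cL(\hat\theta_{\pen})>\varrho^2\big)\ge\Prob(\mathcal G)-o(1).
\]
Finally, $\varrho^2=sn^{2\eta-1}/\log^4n\ge n^\eta sL/n$ for large $n$.

\smallskip\noindent\textbf{(Step 5)} It remains to treat the standardized Lasso. Its penalty is $n\lambda\sum_jw_j|\theta_j|$ with $w_j\equiv\nm{X_{\cdot j}}/\sqrt n$.

Suppose that $n\lambda\le\Lambda$. The weight vectors of the two designs differ by at most $\nm\Delta_F/\sqrt n=\OP(R\sqrt{s/n})=\oP(\sqrt s)$ in norm. When both losses are at most $\varrho^2$, both estimators have norm $\OP(\sqrt s\beta)$. The penalties thus add only $\oP(s\beta\Lambda)$ to \eqref{swap}, and Step 4 applies.

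Suppose that $n\lambda>\Lambda$, and take $\theta_0=\one_S$ with $|S|=s$. By \eqref{choice}, $\varrho\to0$. If $\cL\le\varrho^2$, the estimator is positive on $S$, and its optimality conditions give
\[
n\lambda\sum_{j\in S}w_j=\ip{\xi-Xh}{X\one_S}\le\OP(\sqrt{ns})(1+\sqrt n\varrho)=\oP(s\Lambda).
\]
On the other hand $\E|w_j-1|\to0$, so the left side is at least $(1-\oP(1))s\Lambda$. Hence $\Prob(\cL\le\varrho^2)\to0$.
\end{proof}

\section{Remaining proofs}\label{sec:remaining}

\subsection{Proof of Lemma \ref{lem:chi}}
We may assume $r\ne0$. Suppose first that $\nm r>K\Lambda$, that is, $2\Lambda<\kappa\nm r/6$. By \eqref{pz} and Markov's inequality, with probability at least $\kappa^2/72$ we have $|\ip rZ|-\Lambda\ge\kappa\nm r/12$ and $\nm Z^2\le72n/\kappa^2$. Since $J\le\nm r^2/n$,
\begin{equation}\label{case1}
\pi\ge\kappa^2/36\quad\text{and}\quad\chi\asymp\nm r^2/n\lesssim\psi\qquad\text{if }\nm r>K\Lambda .
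\end{equation}

Now let $\nm r\le K\Lambda$. If $\pi>0$, the event $\{|\ip rZ|>2\Lambda,\ \nm Z^2\le2n/\pi\}$ has probability at least $\pi/2$. Therefore
\[
\psi\ge\frac{\Lambda^2\pi^2}{6n}\ge\frac{c\pi^2\nm r^2}n .
\]
To bound $J$, let $E_i$ be the event that $|r_iZ_i|>T$ and
\[
\max_{k\ne i}|r_kZ_k|\le T,\qquad\Big|\sum_{k\ne i}r_kZ_k\Big|\le2K\Lambda,\qquad\sum_{k\ne i}Z_k^2\le4n .
\]
The three displayed conditions are independent of $Z_i$. By Markov's inequality they hold together with probability at least $1-\frac1{16}-\frac14-\frac14$. The events $E_i$ are disjoint. On $E_i$ we have $|\ip rZ|-\Lambda\ge|r_iZ_i|/2$ and $n+\nm Z^2\le5n+Z_i^2$. Summing over $i$ gives $\psi\ge cJ$.\qed

\subsection{Proof of Lemma \ref{lem:delete}}
If $\nm r>K\Lambda$, take all $\delta_i=1$. The left sides of (ii) and (iii) are at most $d\nm r^2$, and \eqref{case1} applies.

Let $\nm r\le K\Lambda$. Set $\delta_i=0$ exactly when some $j$ has both $|r_iX_{ij}|>T$ and $|X_{ij}|>\sqrt n$. A union bound gives $\E\nm{r-r'}^2\le dJ$, which proves (i).

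For (ii), define
\begin{align*}
U&\equiv\sum_i\epsilon_ir_iZ_i\one\{|r_iZ_i|\le T\},\\
U'&\equiv\sum_i\epsilon_ir_iZ_i\one\{|r_iZ_i|>T,\ |Z_i|\le\sqrt n\}.
\end{align*}
Apply the contraction principle to each coordinate, conditionally on $X$. The left side of (ii) is at most
\[
d\,\E(|U+U'|-4T)_+^2\le2d\,\E(|U|-4T)_+^2+2dnJ .
\]
For any set $F$ of indices, Chebyshev's inequality gives $|\sum_{i\notin F}r_iZ_i|\le2K\Lambda$ with probability at least $3/4$. By independence, $\Prob(|\sum_{i\in F}r_iZ_i|>T/2)\le4\pi/3$. Splitting the indices by the sign of $\epsilon_i$, we obtain
\begin{equation}\label{sym}
\Prob\Big(\Big|\sum_i\epsilon_ir_iZ_i\Big|>T\Big)\le3\pi\qquad\text{if }\nm r\le K\Lambda .
\end{equation}
L\'evy's inequality, conditionally on $Z$, now gives $\Prob(|U|>T)\le6\pi$.

The summands of $U$ are independent, symmetric and bounded by $T$. Stopping at the first partial sum that exceeds $x$ in absolute value gives Hoffmann-J\o rgensen's inequality
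\[
\Prob(|U|>x+x'+T)\le4\,\Prob(|U|>x)\,\Prob(|U|>x').
\]
Use it first with $x=x'=T$ and then with $x=3T$. This yields $\Prob(|U|>4T+x')\le576\pi^2\Prob(|U|>x')$. Hence $\E(|U|-4T)_+^2\le576\pi^2\nm r^2$, which proves (ii).

For (iii), let $\bar g\equiv\E X^\top r'=-\sum_ir_i\E[(1-\delta_i)X_i]$. By Assumption \ref{A}, the Cauchy--Schwarz inequality and (i),
\[
\nm{\bar g}\le\kappa^{-1}\sum_i|r_i|\Prob(\delta_i=0)^{1/2}\le\kappa^{-1}\sqrt{nd\chi}.
\]
Symmetrization and (ii) give $\E\nm{\st_{8T}(X^\top r'-\bar g)}^2\le Cnd\chi$. Together these prove (iii).

For the last claim, apply (i) and (iii) with $d=1$ and $X=Z$, and use
\[
(|\ip rZ|-8T)_+\le\nm{r-r'}\nm Z+(|\ip{r'}Z|-8T)_+ .\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:re}}
By Assumption \ref{B} and the Paley--Zygmund inequality, at least $\kappa^2n/4$ indices have $|\xi_i|\ge\kappa\sigma/2$. Consequently the set $I\equiv\{i:|r_i|\ge\kappa\sigma/4\}$ satisfies
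\begin{equation}\label{spread}
|I|\ge\kappa^2n/8\qquad\text{if }\nm{\xi-r}^2\le\kappa^4n\sigma^2/128 .
\end{equation}
Let $r$ attain $N(\Lambda)$, so that \eqref{spread} applies for small $c_0$. Take $\delta_i$ from Lemma \ref{lem:delete}. By Lemma \ref{lem:chi}, $d\chi\le Cc_0n\sigma^2$. Here and below, $c$ and $C$ do not depend on $c_0$.

Let $H$ be the set of unit vectors in $\mathcal C_\Lambda$. Put $\phi(x)\equiv|x|\wedge\kappa^{-3}$ and
\[
F(h)\equiv\sum_{i\in I}\phi(\delta_i\ip{X_i}h)\le\sqrt n\nm{Xh}.
\]
Since $|x|-\phi(x)\le\kappa^3x^2/4$, Assumption \ref{A} gives $\E\phi(\ip{X_i}h)\ge\kappa/2$ on $H$. Lemma \ref{lem:delete}(i) gives $\sum_{i\in I}\Prob(\delta_i=0)\le Cc_0n$. Hence $\E F(h)\ge\kappa^3n/16-Cc_0n$.

Let $g\equiv\sum_{i\in I}\epsilon_i\delta_iX_i$. Lemma \ref{lem:delete}(ii) with $w=(\kappa\sigma/4)\one_I$ gives $\E\nm{\st_{C\Lambda/\sigma}(g)}^2\le Cc_0n^2$. Also $\E|g_1|\le\sqrt n$. Use symmetrization, contraction, and \eqref{soft} on the coordinates $j\ge2$, to obtain
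\[
\E\sup_{h\in H}|F(h)-\E F(h)|\le4\,\E\sup_{h\in H}|\ip gh|\le C(\sqrt n+\sqrt{c_0}\,n).
\]
Changing one row changes the supremum on the left by at most $\kappa^{-3}$. For small $c_0$ and large $n$, the bounded differences inequality gives $\inf_HF\ge\kappa^3n/32$ with probability at least $1-e^{-cn}$. Decreasing $c_0$ completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:floor}}
Let $(r,\Lambda)$ attain the minimum in \eqref{rho}. We may assume $\rho\le c'\sigma$ for a small constant $c'$. Then \eqref{spread} applies, $\nm r^2\ge n\sigma^2/4$, and $\Lambda\le c'n\sigma$. We claim that
\[
\pi\ge c\exp\big(-C\Lambda^2/(n\sigma^2)\big).
\]
By \eqref{case1} we may assume $\nm r\le K\Lambda$. By \eqref{pz} and \eqref{spread}, for $n\ge n_0$ there are, with probability at least $1/2$, at least $m\equiv\lceil\kappa^4n/576\rceil$ indices with $|r_iZ_i|\ge\kappa^2\sigma/24$. By \eqref{sym} and the contraction principle for tails,
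\[
12\pi\ge\Prob\big(|\epsilon_1+\dots+\epsilon_m|>x\big),\qquad x\equiv24T/(\kappa^2\sigma).
\]
For small $c'$ we have $x\le m/4$, and in this range the binomial tail is at least $ce^{-Cx^2/m}$. This proves the claim. Lemma \ref{lem:chi} now gives
\[
n\rho^2\ge s\Lambda^2/n+cd\sigma^2\exp\big(-C\Lambda^2/(n\sigma^2)\big).
\]
If $C\Lambda^2/(n\sigma^2)\ge L/2$, the first term is at least $c\sigma^2sL$. Otherwise the second is at least $c\sigma^2se^{L/2}\ge c\sigma^2sL$.\qed

\subsection{Proof of Corollary \ref{cor:power}}
Put $Q_y(x)\equiv(|x|/(y\sqrt n))^q(x^2\wedge y^2)$. By \eqref{power},
\[
\E\big[(1\wedge Z_1^2/n)\one\{|Z_1|>x\}\big]\asymp x^{-q}(1\wedge x^2/n)\qquad(x\ge1).
\]
Thus $J\asymp\sum_iQ_y(r_i)$ whenever $\Lambda=y\sqrt n$ and $\nm r\le2\Lambda$.

For the lower bound, Proposition \ref{prop:floor} lets us assume $sL\le n$. Let $(r,\Lambda)$ attain the minimum in \eqref{rho}, and put $y\equiv(\Lambda/\sqrt n)\vee\sigma\sqrt L$. Then $sy^2\lesssim n\rho^2$ by Proposition \ref{prop:floor}, and $\nm r\le2\sqrt n\sigma\le2y\sqrt n$. By Lemma \ref{lem:chi},
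\[
\psi(r,\Lambda)\ge\psi(r,y\sqrt n)\gtrsim\sum_iQ_y(r_i).
\]
For each $i$, either $|\xi_i-r_i|\ge|\xi_i|/2$ or $Q_y(r_i)\ge2^{-q-2}Q_y(\xi_i)$. The lower bound follows.

For the upper bound, fix $y\ge\sigma\sqrt L$ and let $\Lambda=y\sqrt n$. Take $r_i=\xi_i$ if $dQ_y(\xi_i)\le\xi_i^2$, and $r_i=0$ otherwise. Then $\nm r\le\Lambda$, so $p_i\equiv(|r_i|/\Lambda)^q\le r_i^2/\Lambda^2$. By \eqref{fn} and \eqref{power},
\begin{equation}\label{weakfn}
\pi\le Ce^{-L}+C\sum_ip_i .
\end{equation}
In detail, some $|r_iZ_i|$ exceeds $\Lambda$ with probability at most $M\sum_ip_i$. Truncating each $r_iZ_i$ at $\Lambda$ shifts the mean of the sum by at most $\nm r^2/\Lambda\le\Lambda$. If $L\ge16$ the shift is at most $\Lambda/16$, while for $L<16$ the bound \eqref{weakfn} is trivial. The truncated variables have $(q+1)$-st moments at most $C\Lambda^{q+1}p_i$. Applying \eqref{fn} to them with exponent $q+1$ and $\eta=1$ gives \eqref{weakfn}.

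By the Cauchy--Schwarz inequality,
\[
y^2\Big(\sum_ip_i\Big)^2\le\sum_iQ_y(r_i)\cdot\sum_{i:r_i\ne0}p_i\Big(1+\frac{y^2}{r_i^2}\Big)\le2\sum_iQ_y(r_i).
\]
Hence $d\chi\lesssim s\sigma^2+d\sum_iQ_y(r_i)$. Evaluate \eqref{rho} at $(r,8T)$, use $\psi(r,8T)\le C\chi$, and recall that $\rho\le\sigma$.\qed

\subsection{Details for Example \ref{ex:weibull}}
By \cite{HMO}, the $L_k$ norm of $\ip\xi Z$ is at most $C(\sqrt{kn}+k^{1/\alpha})$ for $k\ge2$. Take $k=L+1$, $r=\xi$, and $\Lambda$ equal to $e$ times this bound. Then $d\psi\le d\Lambda^2e^{-k}/n\le s\Lambda^2/n$, which gives the upper bound.

For the lower bound, Proposition \ref{prop:floor} lets us assume $\sqrt n\le c'L^{1/\alpha}$ for a small constant $c'$. Let $(r,\Lambda)$ attain the minimum in \eqref{rho}. We are done if $\Lambda\ge c'L^{1/\alpha}$, or if half of the $|r_i|$ are below $1/2$. In the remaining case
\[
J\ge\frac n8\,\Prob\big(|Z_1|>2T\vee\sqrt n\big)\ge\frac n8e^{-L},
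\]
and Lemma \ref{lem:chi} gives $\rho^2\ge cde^{-L}\ge c$.\qed

\end{document}
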